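# Staircase Rounding in Cut-based Conflict Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut-based conflict analysis replaces the reason for a bound change by a cut that propagates the bound without rounding. Mexi, Serrano, Berthold, Gleixner and Nordström proved that a complemented mixed integer rounding (cMIR) cut dominates the earlier rounding rules for this step. We give a closed-form *staircase* reduction, computable with $O(n\log n)$ operations, that dominates the cMIR reduction on every reason constraint. The gain can be exponential: on a family of binary programs, one conflict suffices with the staircase reduction, while conflict-driven search with cMIR needs exponentially many under every branching, propagation and restart strategy. We also determine how far cMIR can be strengthened. Finding an undominated constraint that dominates it is NP-hard, but admits a pseudo-polynomial algorithm and a fully polynomial approximation scheme. Finally, we show that the analysis always succeeds on bounded programs with general integer and continuous variables, provided that branching is on binary variables.

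## 1 Introduction

Learning from infeasible subproblems became a central tool of satisfiability solving in the 1990s (Marques-Silva and Sakallah, 1999) and was later carried over to mixed integer programming (MIP) by, among others, Achterberg (2007). In both settings the learned constraints are disjunctions. Pseudo-Boolean solvers learn general linear inequalities instead (Chai and Kuehlmann, 2005; Elffers and Nordström, 2018). They repeatedly add the *reason constraint* of a propagated bound to a violated *conflict constraint*. If the propagation relied on rounding, the sum need not be violated. The reason is therefore first *reduced* to a cut that implies the bound over the reals.

Since a reduction loses information, a line of work has looked for stronger ones. Elffers and Nordström (2018) use weakening followed by division, that is, a Chvátal–Gomory cut, and Le Berre et al. (2020) study partial weakening. Mexi et al. (2023) replace division by mixed integer rounding (wMIR). Mexi et al. (2024) complement variables instead of weakening them and prove that the resulting cMIR reduction dominates both wMIR and division. Lomis et al. (2025) improve division in another way, by spending unused slack to adjust the reason before rounding. They also give new variants of saturation.

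Mexi et al. (2024) further extend the analysis to mixed binary programs. For general integer variables their method is a heuristic. Related linear learning schemes for integer variables are due to Jovanović and de Moura (2013) and Baauw et al. (2025).

### 1.1 Questions Addressed and Contributions

We ask whether cMIR can itself be dominated, how far the strengthening can go, and whether it affects the length of the search.

Our main result is a reduction that dominates cMIR on every reason, even when coefficient tightening is applied to the cMIR cut (Theorem 1). It costs $O(n\log n)$ operations and can improve a coefficient by a factor $\Omega(\sqrt n)$. The rounding function is adapted to the coefficients of the reason. Some such adaptation is necessary, since no coefficient-by-coefficient rule improves on cMIR (Proposition 2).

Second, we settle the complexity of passing from cMIR to an undominated constraint (Theorem 2).

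Third, we extend the guarantee of Mexi et al. (2024) from mixed binary programs to bounded programs with general integer variables, under the same assumption that only binary variables are branched on (Theorem 3). Bounds in the interior of a domain may be propagated freely.

Fourth, we prove an exponential separation between conflict analysis with the staircase reduction and with cMIR (Theorem 4). The lower bound holds for all search heuristics. It persists if the solver may also use the single-sweep coefficient tightening reduction, or skip reductions that are not needed. The closest earlier results of this kind that we know compare division with saturation (Gocht et al., 2019).

### 1.2 Organization of the Paper

Section 2 fixes notation. Section 3 defines the staircase reduction, and Section 4 contains the dominance results. Section 5 treats general MIPs, Section 6 proves the separation, and Section 7 concludes.

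## 2 Preliminaries and Notation

### 2.1 Conflict Analysis

A *state* is the box of local bounds after a sequence of decisions and propagations. Its *level* is the number of decisions. A linear constraint is *infeasible* in a state if no point of the box satisfies it. A propagation is *tight* if the new bound follows without rounding.

We use the conflict analysis loop of Mexi et al. (2024, Algorithm 1). Starting from an infeasible constraint, it repeats three steps.

1. Find the first bound change after which the current constraint is infeasible.
2. Reduce the reason for this change, unless it propagates tightly.
3. Add the multiple of the reduced reason that cancels the variable, and apply coefficient tightening to this *resolvent*.

The loop stops once the constraint is *asserting*, meaning that it propagates or is infeasible at an earlier level. For a binary constraint with nonnegative coefficients and positive right-hand side, coefficient tightening caps each coefficient at the right-hand side. It does not change the 0–1 solutions.

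Comparisons and rounding to an integer count as arithmetic operations throughout.

### 2.2 Reasons and Reduced Reasons

After complementing variables, every binary reason that does not propagate tightly has the following form.

**Assumption 1.** The reason is $\sum_{j=1}^n a_jx_j\ge b$ with all $a_j>0$. The set $F$ indexes the variables locally fixed to $0$, and $P$ indexes the others, including the propagated variable $x_r$. We put
$$q=a_r,\qquad s=\sum_{j\in P}a_j-b,\qquad f=q-s,$$
and we have $0<s<q$.

Let $z_j=1-x_j$ for $j\in P$ and $z_j=x_j$ for $j\in F$. The reason becomes
$$\sum_{j\in P}a_jz_j\le s+\sum_{j\in F}a_jz_j. \tag{1}$$
Let $X\subseteq\{0,1\}^n$ be its solution set. An inequality is *valid* if it holds on $X$.

A *reduced reason* is a valid inequality $c^\top z\ge0$ with $c_r<0$, $c_j\le0$ on $P$, and $c_j\ge0$ on $F$. In the current state $z_j=0$ on $F$, so a reduced reason forces $z_r=0$ over the reals. It therefore propagates tightly. Its *degree* is $d(c)=\sum_{j\in P}|c_j|$, and in the original variables it reads $\sum_j|c_j|x_j\ge d(c)$.

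**Definition 1** (Mexi et al., 2024). A constraint *dominates* another if every point of $[0,1]^n$ that satisfies the first also satisfies the second.

We call a valid constraint *undominated* if its positive multiples are the only valid constraints that dominate it.

**Lemma 1.** *A valid constraint dominates a reduced reason $c^\top z\ge 0$ if and only if, up to positive scaling, it has the form $c'^\top z\ge0$ with $c'\le c$.*

*Proof.* Sufficiency follows from $z\ge0$. Conversely, let $c'^\top z+\delta\ge0$ be valid and dominating. Since $0\in X$, we have $\delta\ge0$. If $\delta>0$, a small positive multiple of the $r$-th unit vector satisfies this constraint and violates $c^\top z\ge0$. Hence $\delta=0$.

By homogeneity, $c'^\top z\ge0$ implies $c^\top z\ge0$ for all $z\ge0$. Farkas' lemma gives $\lambda\ge0$ with $\lambda c'\le c$, and $c_r<0$ forces $\lambda>0$. ∎

### 2.3 Known Reductions

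For $a\ge0$ put $m(a)=\lceil(a-s)/q\rceil$ and
$$g(a)=\max_{i\in\mathbb Z_{\ge0}}\min\{if,\ a-is\}=\min\{m(a)f,\ a-m(a)s\}. \tag{2}$$
The maximum is attained at $m=m(a)$ because $(m-1)f<a-ms$ and $a-(m+1)s\le mf$.

If $a=kq+t$ with $k\in\mathbb Z$ and $0\le t<q$, then
$$g(a)=kf+\max\{0,t-s\},\qquad g(s+a)=kf+\min\{t,f\}. \tag{3}$$
These values equal $-f\psi(-a/q)$ and $f\psi(a/q)$, where $\psi(u)=\lfloor u\rfloor+\min\{1,(u-\lfloor u\rfloor)q/f\}$ is the MIR function. So the cMIR reduction of Mexi et al. (2024, Proposition 2), multiplied by $f$, is
$$C_{\rm cMIR}:\quad \sum_{j\in P}g(a_j)z_j\le\sum_{j\in F}g(s+a_j)z_j .$$

The other reductions that we need are as follows.

- The wMIR reduction drops from $C_{\rm cMIR}$ the terms $j\in P$ with $a_j/q\notin\mathbb Z$.
- Division with partial weakening gives $\sum_P\lfloor a_j/q\rfloor z_j\le\sum_F\lceil a_j/q\rceil z_j$. Full weakening again drops terms on the left.
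- The single-sweep coefficient tightening reduction gives $fz_r\le\sum_F\min\{a_j,f\}z_j$.

By (3), $C_{\rm cMIR}$ dominates wMIR and both forms of division.

## 3 The Staircase Reduction for Pure Binary Programs

The graph of $t\mapsto g(s+t)$ is a regular staircase, in which ramps of height $f$ alternate with flat treads of length $s$. Such a staircase allows for arbitrarily many variables in $P$ with coefficient exactly $q$. We build one from the coefficients that are actually present.

Split each $j\in P$ with $a_j>s$ into $m(a_j)$ equal *steps*, each with
$$\text{rise }\ \frac{g(a_j)}{m(a_j)}\qquad\text{and}\qquad\text{tread }\ \frac{a_j-g(a_j)}{m(a_j)} .$$
By (2), every rise lies in $(0,f]$ and every tread is at least $s$. The index $r$ contributes one step with rise $f$ and tread $s$.

Let $M$ be the number of steps. Sort the rises and the treads *independently*:
$$f=\sigma_1\ge\dots\ge\sigma_M,\qquad s=\tau_1\le\dots\le\tau_M .$$
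Let $S_i=\sigma_1+\dots+\sigma_i$ and $T_i=\tau_1+\dots+\tau_i$, with $S_0=T_0=0$.

**Definition 2** (Staircase reduction). For $t\ge0$ let
$$h(t)=\max_{0\le i\le M}\min\{S_i,\ s+t-T_i\}. \tag{4}$$
The staircase reduction of (1) is
$$C_{\rm stair}:\quad \sum_{j\in P}g(a_j)z_j\le\sum_{j\in F}h(a_j)z_j .$$

**Lemma 2.** *The function $h$ is nonnegative and subadditive, and $h(0)=0$.*

*Proof.* The index $i=0$ gives $h\ge0$. Since $T_i\ge s$ for $i\ge1$, we have $h(0)=0$.

Let $H=h(t)$ and $H'=h(t')$, and suppose that $h(t+t')>H+H'$. Then some index $l$ satisfies
$$S_l>H+H'\qquad\text{and}\qquad s+t+t'-T_l>H+H'.$$
Let $i$ and $i'$ be the smallest indices with $S_i>H$ and $S_{i'}>H'$. Both lie in $\{1,\dots,l\}$. By (4), $s+t-T_i\le H$ and $s+t'-T_{i'}\le H'$. Hence
$$T_l<s+t+t'-H-H'\le T_i+T_{i'}-s. \tag{5}$$

The rises are nonincreasing, so $l\le i+i'-2$ would give $S_l\le S_{i-1}+S_{i'-1}\le H+H'$. Thus $l\ge i+i'-1$. The treads are nondecreasing, so
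$$T_l\ge T_i+\tau_2+\dots+\tau_{i'}=T_i+T_{i'}-s,$$
which contradicts (5). ∎

**Proposition 1.** *Under Assumption 1, $C_{\rm stair}$ is a reduced reason. It can be computed with $O(n\log n)$ arithmetic operations, regardless of the size of $M$.*

*Proof.* Let $z\in X$, and put
$$t=\sum_Fa_jz_j,\qquad V=\sum_Pg(a_j)z_j,\qquad i=\sum_Pm(a_j)z_j .$$
The indices $j\in P$ with $z_j=1$ own exactly $i$ steps. Their rises sum to $V$, so $V\le S_i$. Their treads sum to at least $T_i$, so (1) gives
$$V+T_i\le\sum_Pa_jz_j\le s+t .$$
Hence $V\le h(t)$, and $h(t)\le\sum_Fh(a_j)z_j$ by Lemma 2. This proves validity. The sign conditions hold because $g,h\ge0$ and $g(q)=f>0$.

For the running time, store each sorted list as at most $n$ runs of equal values. Then $i\mapsto S_i+T_i$ is increasing and piecewise linear with at most $2n$ pieces. Given $t$, a binary search over the pieces and one rounded division find the largest $i$ with $S_i+T_i\le s+t$. By (4), $h(t)=S_M$ if $i=M$, and $h(t)=\max\{S_i,\ s+t-T_{i+1}\}$ otherwise. ∎

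**Example 1.** Consider the reason
$$5x_1+6x_2+8x_3+8x_4+6x_5+14x_6\ge24$$
with $x_5=x_6=0$ and $r=1$. Then $q=5$, $s=3$ and $f=2$. All four rises equal $2$, and the treads are $3,4,6,6$. After division by $2$ we obtain
$$C_{\rm cMIR}:\ x_1+x_2+x_3+x_4+\tfrac32x_5+3x_6\ge4,$$
$$C_{\rm stair}:\ x_1+x_2+x_3+x_4+x_5+2x_6\ge4 .$$
Under $x_3=x_4=x_5=0$, the first constraint fixes only $x_6$. The second also fixes $x_1$ and $x_2$.

**Remark 1.** The construction uses sequence-independent lifting (Wolsey, 1977; Gu et al., 2000). If $q$ is the largest coefficient in $P$, then $C_{\rm stair}$ is, up to notation, the lifted continuous reverse cover inequality of Marchand and Wolsey (1999); see also Atamtürk (2005). Mingling (Atamtürk and Günlük, 2010) and the lifting procedures of Letchford and Souli (2020) are related ways of exploiting variable bounds. The additional ingredients here are the splitting of coefficients into the steps prescribed by cMIR and the separate sorting of rises and treads. They give dominance for every reason and every propagated variable.

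## 4 Dominance Relationships

### 4.1 Dominance over cMIR

**Theorem 1.** *For every reason satisfying Assumption 1, $C_{\rm stair}$ dominates $C_{\rm cMIR}$ as well as the constraint obtained from $C_{\rm cMIR}$ by coefficient tightening. All three have the same degree, and a coefficient of $C_{\rm stair}$ can be smaller than in the other two by a factor $\Omega(\sqrt n)$.*

*Proof.* The three constraints have the same coefficients on $P$, and their degree is $S_M$. Since $S_i\le if$ and $T_i\ge is$, comparing (4) with (2) gives
$$h(t)\le\min\{g(s+t),\ S_M\}.$$
For $t=a_j$ with $j\in F$, the right-hand side is the tightened cMIR coefficient. This proves both dominance claims.

For the last claim, take integers $k\ge1$ and $N\ge2k$, and consider the following instance of (1):
$$4k\,w+(2k+1)\sum_{i=1}^Ny_i\le2k+4k^2x. \tag{6}$$
Here $w$ plays the role of $z_r$, so $q=4k$ and $s=f=2k$. By (3), $g(2k+1)=1$ and $g(s+4k^2)=2k^2$.

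For $i\ge1$ we have $S_i=2k+i-1$ and $T_i=2ki$. In (4) with $t=4k^2$, the indices $i\le2k-1$ contribute at most $4k-2$, with equality at $i=2k-1$. The indices $i\ge2k$ contribute at most $2k$. Therefore
$$C_{\rm cMIR}:\ 2kw+\sum_iy_i\le2k^2x,\qquad C_{\rm stair}:\ 2kw+\sum_iy_i\le(4k-2)x. \tag{7}$$
For $N=2k^2$, coefficient tightening leaves $C_{\rm cMIR}$ unchanged. The coefficients of $x$ then differ by a factor above $k/2$, and $n=2k^2+2$. ∎

It follows that $C_{\rm stair}$ also dominates wMIR and both forms of division. The division variants of Lomis et al. (2025) first add multiples of bound constraints to the reason, keeping it propagating, and then divide. By Theorem 1, their output is dominated by the staircase reduction of the same adjusted reason.

The next result shows that any improvement must use more than one coefficient at a time. It is an analogue of the minimality of the mixed integer cut (Gomory and Johnson, 1972).

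**Proposition 2.** *Fix $q$ and $s$, and let $\alpha,\beta:(0,\infty)\to\mathbb R$ satisfy $\beta(q)=f$. Suppose that $\sum_P\beta(a_j)z_j\le\sum_F\alpha(a_j)z_j$ is valid and dominates $C_{\rm cMIR}$ for every reason with these values of $q$ and $s$. Then it always equals $C_{\rm cMIR}$.*

*Proof.* Let $t>0$ and $0<a\le s$. Take the reason with coefficients $q,\ s+t,\ a$ in $P$ and $f,\ t$ in $F$. Validity gives $f\le\alpha(f)$, $\beta(s+t)\le\alpha(t)$ and $\beta(a)\le0$.

The scaling factor $\lambda$ from Lemma 1 satisfies $\lambda f\ge f$ and $\lambda\alpha(f)\le g(q)=f$, so $\lambda=1$. Hence
$$g(s+t)\le\beta(s+t)\le\alpha(t)\le g(s+t)\qquad\text{and}\qquad 0=g(a)\le\beta(a)\le0. \qquad ∎$$

### 4.2 Undominated Reductions

The staircase reduction need not be undominated. To go further we strengthen one coefficient at a time. The exact form of this procedure, and the fact that it ends in an undominated constraint, are known (Andersen and Pochet, 2010). We determine its cost for reduced reasons.

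In this subsection the data are rational. We also assume that the reason fixes no variable under the global bounds, so that each $z_j$ equals $1$ at some point of $X$.

**Theorem 2.** *Let $c^0$ be any reduced reason, for example $C_{\rm stair}$.*

*(a) For every rational $\varepsilon>0$, a reduced reason $c\le c^0$ with the following property can be computed in time polynomial in the input size and $1/\varepsilon$: every valid $c'\le c$ satisfies $\|c-c'\|_1\le\varepsilon\,d(c)$.*

*(b) If the reason has integer data, an undominated reduced reason $c\le c^0$ can be computed with $O(nb)$ arithmetic operations.*

*(c) It is NP-hard to compute an undominated valid constraint that dominates $C_{\rm cMIR}$.*

By Lemma 1, the vectors $c'$ in (a) represent all valid constraints that dominate $c$.

*Proof.* For a reduced reason $c$ let
$$\mu_j(c)=\min\{c^\top z: z\in X,\ z_j=1\}.$$
If $c'\le c$ is valid and $z$ attains this minimum, then $0\le c'^\top z\le\mu_j(c)-(c_j-c'_j)$. Thus
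$$c_j-c'_j\le\mu_j(c). \tag{8}$$
In particular, $c$ is undominated if all $\mu_j(c)$ vanish.

(a) Put $\eta=\varepsilon/n$. Start from $c=c^0$ and process $j=1,\dots,n$ in turn. With $d_j=\sum_{i\in P\setminus\{j\}}|c_i|$ we have $\mu_j(c)=c_j+\kappa_j-d_j$, where
$$\kappa_j=\min\Big\{\sum_{i\ne j}|c_i|x_i:\ \sum_{i\ne j}a_ix_i\ge b_j,\ x\text{ binary}\Big\}.$$
Here $b_j=b$ for $j\in P$ and $b_j=\max\{0,b-a_j\}$ for $j\in F$.

The minimum knapsack problem has a fully polynomial approximation scheme (Gens and Levner, 1979). Dividing the value it returns by $1+\eta$ gives $L$ with $L\le\kappa_j\le(1+\eta)L$. Replace $c_j$ by $\min\{c_j,\ d_j-L\}$.

The new value of $\mu_j(c)$ is the minimum of the old value and $\kappa_j-L$, so it lies in $[0,\eta L]$. Points with $z_j=0$ are unaffected, so $c$ stays valid. Moreover:

- If $j\in F$, the $j$-th unit vector lies in $X$. Hence $L\le\kappa_j\le d_j=d(c)$, and $c_j$ stays nonnegative.
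- If $j\in P$, the new degree is $d_j-c_j\ge L$.

In both cases $c$ is a reduced reason with $\mu_j(c)\le\eta\,d(c)$. Later steps do not increase $\mu_j(c)$ and do not decrease $d(c)$. Summing (8) over $j$ proves the bound.

Each step at most doubles $\|c\|_1$ and multiplies a common denominator by at most the numerator of $1+\eta$. All numbers therefore have polynomial size.

(b) Run the same procedure with $L=\kappa_j$. Then all $\mu_j(c)$ vanish at the end.

For $0\le t\le b$, let $U_j(t)$ be the least cost of reaching weight at least $t$ with the items $i<j$. Define $W_j(t)$ likewise for the items $i>j$. The tables $W_j$ depend only on $c^0$ and are computed in advance by dynamic programming. The table $U_{j+1}$ is computed from $U_j$ once $c_j$ is final. Each table costs $O(b)$ operations, as does evaluating
$$\kappa_j=\min_{0\le t\le b_j}\big(U_j(t)+W_j(b_j-t)\big).$$

(c) Take an instance of the NP-complete problem PARTITION: positive integers $a_j$, $j\in F$, with sum $2f$. We may assume that $f$ is an integer and all $a_j\le f$. Consider the reason
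$$(f+1)x_r+\sum_Fa_jx_j\ge f .$$
It has $s=1$, and $C_{\rm cMIR}$ is $fz_r\le\sum_Fa_jz_j$.

Suppose a partition exists. Each of its two parts, together with $z_r=1$, gives a point of $X$ at which $C_{\rm cMIR}$ holds with equality. Then all $\mu_j$ vanish, so $C_{\rm cMIR}$ is undominated.

If no partition exists, $(f+1)z_r\le\sum_Fa_jz_j$ is valid, so $C_{\rm cMIR}$ is not undominated. Hence the required output is a positive multiple of $C_{\rm cMIR}$ exactly when a partition exists. ∎

**Remark 2.** No reduction can always dominate both cMIR and the coefficient tightening reduction. For the reason $2z_1+2z_2\le1+4z_3$ with $r=1$, they give $z_1+z_2\le2z_3$ and $z_1\le z_3$. The first holds with equality at $(1,1,1)\in X$, so it is undominated by (8). It does not dominate the second, as the point $(1,0,\frac12)$ shows.

## 5 Conflict Analysis for Mixed Integer Programs

We now consider a MIP in $n$ variables with finite global bounds $\ell_j<u_j$, which are integral for the integer variables. Mexi et al. (2024) show that a reason alone may admit no tight reduction when an integer variable enters it with a non-global bound. As in their treatment of continuous variables, we use the earlier propagations to remove such bounds. For pure integer programs, the recursive use of earlier tight reasons goes back to Jovanović and de Moura (2013).

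Let $B_0\supseteq\dots\supseteq B_K\neq\emptyset$ be the successive states, where $B_0$ is the global box. Each step changes one bound, either by a decision or by propagating a globally valid linear constraint. We describe lower bound changes. Upper bounds are handled by negating the variable.

**Definition 3.** An *explanation* of the bound change $x_j\ge\beta$ at step $p$ is an affine function $E_p$ such that $x_j-\beta+E_p(x)\ge0$ is globally valid and $E_p\le0$ on $B_{p-1}$.

This inequality implies the bound on $B_{p-1}$ without rounding, so it serves as the reduced reason. The function $E_p$ may involve $x_j$.

**Lemma 3.** *Let $E_p$ explain $x_j\ge\beta$. Let $Q'\subseteq B_{p-1}$ be a box whose range for $x_j$ contains $\beta$, and let $Q=Q'\cap\{x_j\ge\beta\}$. For every affine $G$ there is $\lambda\ge0$ with*
$$\max_{Q'}\big(G+\lambda(x_j-\beta+E_p)\big)\le\max_QG .$$

*Proof.* If the coefficient of $x_j$ in $G$ is nonnegative, take $\lambda=0$. Otherwise let $\lambda$ be its absolute value. Then $G(x)+\lambda(x_j-\beta)$ is the value of $G$ at the point of $Q$ obtained by setting $x_j=\beta$. Finally, $E_p\le0$ on $Q'$. ∎

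**Theorem 3.** *Suppose that all decisions are on binary variables. Then explanations of all propagated bound changes can be computed with $O(Kn(K+\log n))$ arithmetic operations. Using them, at most $K$ resolution steps turn any globally valid linear constraint that is infeasible on $B_K$ into one that is asserting or globally infeasible.*

*Proof.* We construct the explanations in order. Suppose step $p$ propagates $x_r\ge\beta$. Its reason can be written as
$$q(x_r-\beta)+s+G(x)\ge0, \tag{9}$$
where $G$ is affine, $G\le0$ on $B_{p-1}$, and $0\le s<q$. If $s=0$, take $E_p=G/q$. Otherwise $x_r$ is an integer variable, and we proceed in two stages.

*Removing local bounds.* For $i\le p-1$, let $Q_i$ be the box that takes the bounds of the binary variables from $B_{p-1}$ and all other bounds from $B_i$. Then $B_{p-1}\subseteq Q_i\subseteq B_i$.

For $i=p-1,\dots,1$ we turn the property $G\le0$ on $Q_i$ into $G\le0$ on $Q_{i-1}$. If step $i$ concerns a binary variable, the two boxes coincide. Otherwise step $i$ is a propagation, and we replace $G$ by the function from Lemma 3 with $Q'=Q_{i-1}$ and $Q=Q_i$. This adds a globally valid inequality to (9), so (9) remains valid.

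Now $G\le0$ on $Q_0$. Let $v$ be a vertex of $Q_0$ that maximizes $G$. Every $v_j$ is a global bound, so $z_j=|x_j-v_j|$ is affine on $B_0$. Write $G=G(v)+\sum_je_jz_j$. By the choice of $v$, we have $e_j>0$ only for binary variables that are fixed in $B_{p-1}$.

Let $F$ be the set of indices with $e_j>0$, and let $P'$ be the set of integer variables with $e_j<0$. The constant $G(v)$ and all terms outside $F\cup P'$ are nonpositive. Dropping them gives the globally valid inequality
$$q(x_r-\beta)+s+\sum_Fe_jz_j-\sum_{P'}|e_j|z_j\ge0 .$$

*Rounding.* Write $x_r-\beta$ as a sum of $u_r-\beta$ binary variables minus a sum of $\beta-\ell_r\ge1$ binary variables. Write each $z_j$ with $j\in P'$ as a sum of $u_j-\ell_j$ binary variables. The inequality then has the form (1), with one of the subtracted variables as the propagated variable.

Apply Proposition 1. We have $g(q)=f$. Also $h(q)=f$, since the index $i=1$ in (4) gives $h(q)\ge f$, while $h(q)\le g(s+q)=f$. So the binary variables recombine, and
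$$f(x_r-\beta)+\sum_Fh(e_j)z_j-\sum_{P'}g(|e_j|)z_j\ge0$$
is globally valid. On $B_{p-1}$ the first sum vanishes and the second is nonnegative. Their difference divided by $f$ is the explanation $E_p$.

The first stage costs $O(Kn)$ operations. The second costs $O(n\log n)$, because the binary copies only change the run lengths in the sorted lists.

*Resolution.* Let the current conflict constraint be $G\ge0$, and let $p$ be minimal with $\max_{B_p}G<0$. If step $p$ is a propagation, Lemma 3 with $Q'=B_{p-1}$ gives a globally valid resolvent that is infeasible on $B_{p-1}$. If step $p$ is a decision, the constraint propagates the opposite value of that binary variable in $B_{p-1}$, so it is asserting. If $p=0$, it is globally infeasible. ∎

**Remark 3.** A branching $x_j\le k\ \vee\ x_j\ge k+1$ on a general integer variable can be carried out on one new binary variable $\delta$, using
$$\ell_j+(k+1-\ell_j)\delta\le x_j\le k+(u_j-k)\delta .$$
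Theorem 3 thus covers arbitrary branching on integer variables at the price of one auxiliary variable per such decision. Propagated bounds need none.

## 6 An Exponential Separation

Dominance concerns a single resolution step. We now show that the difference can determine the length of the whole search.

### 6.1 Solver Model and Instances

A *conflict-driven solver* for binary programs repeats the following.

- If some constraint is infeasible at level $0$, it stops.
- If some constraint is infeasible at a higher level, it analyzes one such constraint as in Section 2.1. It stores the result and returns to the lowest level at which the result propagates or is infeasible.
- Otherwise it performs one propagation or, if none is available, makes a decision.

It may restart, and it may delete learned constraints that are not current reasons. All choices are arbitrary. The solver does not solve LP relaxations.

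Let $N=5k$. We need a 3-CNF formula $\Phi$ in $y_1,\dots,y_N$ with $1200N$ clauses and two properties:

- (P1) Every assignment to $k$ of the variables falsifies a clause.
- (P2) Every resolution refutation of $\Phi$ has length $2^{\Omega(N)}$.

Such formulas exist for all large $k$. Draw the clauses independently and uniformly. Chvátal and Szemerédi (1988) proved that, at any fixed density of at least $5.6$ clauses per variable, (P2) holds with probability tending to $1$.

A fixed assignment to $k$ variables falsifies a random clause with probability $\binom k3/\big(8\binom{5k}3\big)$, which tends to $1/1000$. Hence (P1) fails with probability at most $3^Ne^{-(1.2-o(1))N}$, which tends to $0$.

Write $Y=\sum_iy_i$. The program $I_k$ has the binary variables $x,w,y_1,\dots,y_N$. It consists of the clauses of $\Phi$ and the two constraints
$$A:\ 4kw+(2k+1)Y\le2k+4k^2x,\qquad B:\ 2kw+Y+2kx\ge6k .$$
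Constraint $A$ is (6). The program has $O(k)$ variables and constraints, and its coefficients are $O(k^2)$.

### 6.2 Number of Conflicts

**Theorem 4.** *Let $k$ be large.*

*(a) With the staircase reduction, a conflict-driven solver can refute $I_k$ with one decision and one conflict.*

*(b) With the cMIR reduction, every run that refutes $I_k$ has $2^{\Omega(k)}$ conflicts. This remains true if, at any step, the solver may instead use the single-sweep coefficient tightening reduction, or use no reduction when the plain resolvent is infeasible.*

*Proof.* (a) Decide $x=0$ and let $A$ propagate $w=0$. Then $B$ is infeasible. By (7), its resolvent with $C_{\rm stair}$ is $(6k-2)x\ge6k$, which is globally infeasible.

(b) By (P1), at most $k$ of the $y_i$ are fixed in any state. At most $k-1$ are fixed just before any propagation.

Call a constraint *loose* if every assignment to $w$ and to at most $k$ of the $y_i$ extends to a 0–1 solution with $x=1$. While $x$ is not fixed to $0$, a loose constraint is never infeasible and can propagate only $x=1$. Constraint $A$ is loose, as we see by setting the remaining $y_i$ to $0$. Constraint $B$ is loose, by setting them to $1$.

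A *blocker* is a loose constraint that has no 0–1 solution with $x=0$. It propagates $x=1$ whenever $x$ is free. Coefficient tightening preserves both notions.

We claim that every learned constraint is of one of three types:

1. a clause in the $y_i$, derived by at most $N$ resolution steps from $\Phi$ and earlier clauses of this type;
2. a clause consisting of the unnegated literal $x$ and literals of the $y_i$;
3. a blocker.

Count the clauses of $\Phi$ as type 1, and note that types 2 and 3 are loose. We argue by induction over the conflicts.

If $x$ is not fixed to $0$, the conflict constraint and the reasons for all $y_i$ are of type 1. Clauses propagate tightly, so the analysis is ordinary resolution and yields a clause of type 1.

Now suppose $x=0$. This value cannot have been propagated, so it was decided in a state where nothing propagated. In that state there was no blocker, $w$ was free, and no $y_i$ was fixed to $1$. Otherwise a blocker, $A$ or $B$ would have forced $x=1$.

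Under $x=0$, constraint $A$ forces $w=0$ and constraint $B$ forces $w=1$. So $x=0$ is the last decision. Fixing $w$, or setting any $y_i=1$, makes $A$ or $B$ infeasible and is therefore the last bound change. While $w$ is free, the slack of $B$ is $k$ minus the number of $y_i$ fixed to $0$. During this time $B$ is feasible and propagates no $y_i$.

We distinguish three cases according to the last bound change.

*Case 1: $w=0$.* The reason is $A$ and the conflict constraint is $B$. The cMIR reduction is given by (7), and the tightening reduction is $w\le x$. The resolvents with cMIR, with tightening and without reduction are, respectively,
$$(2k^2+2k)x\ge6k,\qquad Y+4kx\ge6k,\qquad 10k+(2k-1)Y\le(4k^2+4k)x .$$
All three are blockers.

*Case 2: $w=1$.* The reason is $B$ and the conflict constraint is $A$. The plain resolvent is the same as in Case 1.

Let $Z$ index the $y_i$ fixed to $0$. Then $q=2k$, $s=k-|Z|\ge1$ and $f=k+|Z|$. Both reductions give $f(1-w)\le fx+\sum_Zy_i$. The resolvent is
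$$2k+(2k+1)Y-\frac{4k}{f}\sum_Zy_i\le(4k^2+4k)x .$$
Since $f\ge k$, each $y_i$ has a coefficient in $[2k-3,\,2k+1]$. Hence this constraint is a blocker.

*Case 3: a change of some $y_i$.* The conflict constraint and all reasons are clauses or $A$. The tightening reduction of $A$ for $y_i=0$ is the clause $y_i\le x$, of type 2. As long as only clauses are combined, the literal $x$ is never eliminated. If the analysis stops during this phase, it returns a clause of type 1 or 2.

Otherwise, at some step a clause is combined with $A$ or with its cMIR reduction. For the propagation $y_i=0$ we have $q=2k+1$, $s=2k$ and $f=1$, so this reduction is $w+Y\le2kx$.

The clause is either the reason for the final change $y_i=1$, or is falsified in a state where no variable is fixed to $1$. In both cases all its literals are unnegated. It thus reads $\sum_{i\in J}y_i+\delta x\ge1$ with $\delta\in\{0,1\}$. The resolvent is one of
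$$1+w+\sum_{i\notin J}y_i\le(2k+\delta)x,$$
$$1+4kw+(2k+1)\sum_{i\notin J}y_i\le\big(4k^2+(2k+1)\delta\big)x .$$
Both are blockers.

A blocker propagates at level $0$, so in all three cases the analysis stops as soon as one appears. This proves the claim.

At level $0$ the variable $x$ is never fixed to $0$. The final conflict therefore involves only clauses of type 1, and at most $N$ further resolution steps give the empty clause. A run with $L$ conflicts thus yields a resolution refutation of $\Phi$ of length $O(N(L+1))$. By (P2), $L=2^{\Omega(k)}$. ∎

**Remark 4.** Theorem 4 compares conflict analysis methods within propagation-based search. The LP relaxation of $I_k$ is infeasible, so the theorem gives no lower bound for a solver that also solves LPs. It also does not say that a stronger reason shortens every run.

## 7 Conclusion

The cMIR reduction cannot be improved by a rule that treats coefficients separately, but two sorted lists suffice to dominate it. The resulting staircase reduction can shorten conflict-driven search exponentially. Combined with earlier explanations, it also yields a guaranteed analysis for bounded MIPs with binary branching. Further strengthening can be approximated to any accuracy in fully polynomial time, while reaching an undominated constraint exactly is NP-hard.

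We have not run experiments. It remains to be measured how often the staircase improves on cMIR in benchmark instances, and whether the explanations of Section 5 stay sparse and numerically stable in a floating-point solver.
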